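# THE OPTIMAL CONVERGENCE CURVE FOR RANDOM ℓ₂–ℓ₁ PROBLEMS: FROM LINEAR RATE TO FINITE TERMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order, how many gradient evaluations are needed to solve the $\ell_2$–$\ell_1$ problem to high accuracy when the $m\times n$ sensing matrix is Gaussian or has random orthonormal rows. Let $s$ be the number of nonzero entries of the minimizer. We assume that $s$, $m-s$ and $n-m$ are proportional to $n$, that the data contain Gaussian noise at a bounded signal-to-noise ratio, and that the regularization parameter is at least a fixed multiple of the noise level. The signal is otherwise arbitrary and may depend on the matrix. For Gaussian matrices and unit noise, the smallest attainable objective error after $k$ evaluations is $n\binom sk/\binom mk$, up to a factor subexponential in $k$. Orthonormal rows contribute a second ratio of binomial coefficients. These estimates hold with exponentially high probability up to any fixed fraction of the time of exact termination, which is $s+o(n)$ and $\min\{s,n-m\}+o(n)$, respectively. The lower bound covers every adaptive first-order method. The upper bound is attained by a proximal quasi-Newton method whose spectral parameter is computed from the support size of the current iterate.

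## 1. Introduction

We study the $\ell_2$–$\ell_1$ problem

$$\min_{x\in\mathbb R^n}\ \phi(x):=f(x)+\mu\|x\|_1,\qquad f(x)=\tfrac12\|Ax-b\|^2, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$, $m<n$ and $\mu>0$. Solvers for (1.1) are usually compared on noisy data and one of two random ensembles:

- **(G)** the entries of $A$ are independent $N(0,1/m)$ variables;
- **(O)** $A$ is uniformly distributed among the matrices with orthonormal rows.

Well-known solvers include FISTA [3], SpaRSA [20] and coordinate gradient descent [19]. Cheng, Chen and Li [8] combined the subproblem of [19] with the Barzilai–Borwein (BB) steplength [1] and a nonmonotone line search. They proved that their method, called NBB, converges R-linearly for strongly convex $f$, and found it faster than several competitors on ensemble (O). Such comparisons leave a basic question open: how fast can *any* first-order method be on these problems?

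Much is known for least squares without regularization. Optimal average-case linear rates for methods described by polynomials in the Hessian were found in [17] and, for sketched problems, in [13]. The conjugate gradient method on Wishart matrices is analyzed in [9], and its superlinear phase for general spectra in [5]. Lower bounds for arbitrary adaptive matrix–vector queries are proved in [6, 10].

For (1.1), the sharpest results come from approximate message passing [11]. Its iterates approach the minimizer when first $n\to\infty$ and then $k\to\infty$; see [2] for (G) and [14] for rotationally invariant matrices. The best first-order method for *estimating the signal* with a fixed number of Lipschitz updates was identified in [7, 16]. These limit theorems concern errors that do not shrink with $n$. They do not describe the convergence of a method on a given large instance.

In this paper we find the optimal convergence curve for (1.1). Let $x^*$ be the minimizer, $s$ its number of nonzero entries, and $\Delta(x)=\phi(x)-\phi(x^*)$. Put $\iota=0$, $k^*=s$ in case (G), and $\iota=1$, $k^*=\min\{s,n-m\}$ in case (O). For $k\le k^*$ define

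$$B_k=\prod_{j<k}\gamma_j=\frac{\binom sk}{\binom mk}\left(\frac{\binom{n-m}k}{\binom{n-s}k}\right)^{\iota},\qquad \gamma_j=\frac{s-j}{m-j}\Big(\frac{n-m-j}{n-s-j}\Big)^{\iota}, \tag{1.2}$$

and let $B_k=0$ for $k>k^*$. Suppose that $s$, $m-s$ and $n-m$ are at least $\theta n$ for a fixed $\theta>0$, that the Gaussian noise has unit variance, that the signal-to-noise ratio is bounded, and that $\mu$ is bounded below. We prove the following, with exponentially high probability and simultaneously for all $k\le k^*-\theta n$.

- After $k$ gradient evaluations, the output of any first-order method has $\Delta\ge nB_k\,e^{-C\sqrt{k+1}}$.
- For each fixed $\varepsilon>0$, the $k$-th iterate of a new spectral quasi-Newton method has $\Delta\le C_\varepsilon\,nB_k\,e^{\varepsilon k}$.

The new method reaches $x^*$ exactly after $k^*+o(n)$ evaluations. Thus the best convergence is at first linear with factor $\gamma_0$, then superlinear, and ends near $k^*$. The factor $\gamma_0$ is the one known for random least squares problems with $s$ unknowns [13, 17]. To leading order, finding the support costs no additional gradients.

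The proofs do not use state evolution. The lower bound follows one test vector for each of the $3^n$ sign patterns, and the union bound over patterns costs only the factor $e^{-C\sqrt{k+1}}$. As is usual in oracle complexity, we assume exact arithmetic and count only gradient evaluations.

Section 2 derives the algorithm. Section 3 describes the random model and proves R-linear convergence at a rate independent of $n$. Section 4 proves the two bounds.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|x\|_0$ for the number of nonzero entries of $x$, and $\mathbb R^S$ for the vectors supported in $S$. We set $H=A^TA$ and $h=A^Tb$, so that $\nabla f(x)=Hx-h$.

## 2. Motivation and properties

The methods of [8, 19] obtain a direction at a point $y$ by minimizing

$$\nabla f(y)^Td+\tfrac12d^TH_kd+\mu\|y+d\|_1 . \tag{2.1}$$

NBB takes $H_k=\lambda_kI$, with the scalar fitted to the latest secant equation. We keep all secant equations and use the scalar only on the subspace that has not been explored. Proximal steps in metrics of the form "identity plus low rank" are studied, for example, in [4].

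We maintain a known part $K_k$ of $H$, the remainder $E_k=H-K_k$, and an unexplored subspace $U_k$ with orthogonal projection $\Pi_k$. Assume $b\ne0$, and start from

$$K_0=hh^T/\|b\|^2,\qquad U_0=\mathbb R^n\ \text{ in case (G)},\qquad U_0=h^\perp\ \text{ in case (O)}.$$

For a unit vector $e\in U_k$, one gradient evaluation gives $E_ke$. Put

$$r=\frac{E_ke}{\|E_ke\|},\qquad \tau=\frac{\|E_ke\|^2}{e^TE_ke},\qquad K_{k+1}=K_k+\tau rr^T. \tag{2.2}$$

This is the symmetric rank-one update. Set $U_{k+1}=U_k\cap e^\perp$ in case (G) and $U_{k+1}=U_k\cap\{e,r\}^\perp$ in case (O). If $E_ke=0$, take $r=0$ and leave $K_k$ unchanged. When $r$ is not a multiple of $e$, we write

$$r=\sqrt\alpha\,e+\sqrt{1-\alpha}\,\xi,\qquad \Pi_{k+1}=\Pi_k-ee^T-\iota\,\xi\xi^T, \tag{2.3}$$

where $0<\alpha<1$ and $\xi$ is a unit vector orthogonal to $e$.

**Lemma 2.1.** *For all $k$, we have $0\preceq K_k\preceq H$, $h\in\operatorname{range}K_k$ and $E_k=\Pi_kE_k\Pi_k$. In case (O), $E_k$ is an orthogonal projection.*

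*Proof.* The Cauchy–Schwarz inequality gives $K_0\preceq H$. It also shows that $E_{k+1}=E_k-E_kee^TE_k/(e^TE_ke)$ is positive semidefinite, and clearly $E_{k+1}e=0$. Since $K_k\succeq K_0$, the range of $K_k$ contains $h$. In case (O), $H$ is a projection, $Hh=h$ and $\|h\|=\|b\|$. Each update then has $\tau=1$ and removes the unit vector $r$ from the range of the projection $E_k$. The assertions follow by induction. ∎

Fix a safeguard $\lambda_{\min}\in(0,1)$. For $\lambda\in[\lambda_{\min},1]$, a *$(k,\lambda)$-point* is a minimizer of

$$\Phi(x)=\tfrac12x^T(K_k+\lambda\Pi_k)x-h^Tx+\tfrac12\|b\|^2+\mu\|x\|_1 . \tag{2.4}$$

Such a point exists because $h\in\operatorname{range}K_k$. Its *multiplier* is

$$p=\mu^{-1}\big(h-(K_k+\lambda\Pi_k)x\big)\in\partial\|x\|_1 .$$

Note that $\Phi(x)=\phi(x)+\frac12(\Pi_kx)^T(\lambda I-E_k)\Pi_kx$. Hence, for every $y\in U_k^\perp$, minimizing (2.4) is the same as minimizing (2.1) with $H_k=K_k+\lambda\Pi_k$.

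Let $\bar x_k$ minimize $\phi$ on $U_k^\perp$. Put $\delta_k=\Delta(\bar x_k)$, $L=\max\{1,\|H\|\}$ and $\kappa=\lambda_{\min}/L$.

**Lemma 2.2.** *Let $x$ be a $(k,\lambda)$-point with multiplier $p$, and let $a=\|\Pi_kx\|$.*

*(i) The subgradient $\nabla f(x)+\mu p\in\partial\phi(x)$ has norm at most $La$.*

*(ii) $a^2\le2\delta_k/(\kappa\lambda_{\min})$ and $\Delta(x)\le\delta_k+La^2/2$.*

*(iii) If $x\in U_{k+1}^\perp$, then $\delta_{k+1}\le\delta_k-\kappa\,(t\delta_k-Lt^2\|\bar x_k-x^*\|^2)$ for all $t\in[0,1]$.*

*(iv) Every $(k,\lambda')$-point $x'$ satisfies $\|\Pi_kx'\|\le\max\{1,\lambda/\lambda'\}\,a$.*

*Proof.* The subgradient in (i) equals $(E_k-\lambda I)\Pi_kx$, which proves (i).

Put $H_k=K_k+\lambda\Pi_k$, so that $\kappa H\preceq H_k\preceq2LI$. The function

$$\Lambda(d)=\nabla f(\bar x_k)^Td+\mu\|\bar x_k+d\|_1-\mu\|\bar x_k\|_1$$

is convex, vanishes at $0$, and satisfies $\Phi(\bar x_k+d)=\phi(\bar x_k)+\Lambda(d)+\frac12d^TH_kd$. Let $d=x-\bar x_k$ and $R=\phi(\bar x_k)-\Phi(x)$. Then

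$$\phi(\bar x_k+\kappa d)\le\phi(\bar x_k)+\kappa\Lambda(d)+\tfrac12\kappa^2d^THd\le\phi(\bar x_k)-\kappa R. \tag{2.5}$$

Hence $R\le\delta_k/\kappa$. Since $x$ minimizes $\Phi$, we also have $R\ge\frac12d^TH_kd\ge\frac12\lambda_{\min}a^2$. Together with $\phi(x)\le\Phi(x)+La^2/2$, this proves (ii).

Comparing $x$ with $\bar x_k+t(x^*-\bar x_k)$ gives $R\ge t\delta_k-Lt^2\|\bar x_k-x^*\|^2$. Under the hypothesis of (iii), $\bar x_k+\kappa d\in U_{k+1}^\perp$, so (2.5) proves (iii).

Finally, monotonicity of $\partial\|\cdot\|_1$ gives $(\Pi_kx-\Pi_kx')^T(\lambda\Pi_kx-\lambda'\Pi_kx')\le0$. With $a'=\|\Pi_kx'\|$, the Cauchy–Schwarz inequality yields $(a-a')(\lambda a-\lambda'a')\le0$. This implies (iv). ∎

The next lemma shows that the minimizer of (2.4) responds almost linearly to one update, provided that few signs change. For index sets $S^-\subseteq S^+$ define

$$T^-=\Pi_k\{z\in\mathbb R^{S^-}:K_kz=0\}\ \subseteq\ T^+=\Pi_k\mathbb R^{S^+}. \tag{2.6}$$

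Let $D$ and $J$ be the orthogonal projections onto $T^-$ and $T^+\cap(T^-)^\perp$.

**Lemma 2.3.** *Let $x$ be a $(k,\lambda)$-point and $x'$ a $(k+1,\lambda)$-point, with the update given by (2.2)–(2.3). Put $S^-=\{i:x_ix_i'>0\}$, $S^+=\operatorname{supp}x\cup\operatorname{supp}x'$ and*

$$u=\big(ee^T+\iota\,\xi\xi^T-\lambda^{-1}\tau rr^T\big)x'.$$

*Then $\Pi_k(x'-x)=Du+y$, where $y\in\operatorname{range}J$ and $\|y\|\le\|Ju\|$.*

*Proof.* Let $v=x'-x$, and let $p,p'$ be the multipliers. Subtracting their definitions gives

$$\lambda(u-\Pi_kv)=K_kv+\mu(p'-p).$$

The left side lies in $U_k$. Since $p'=p$ on $S^-$, the right side is orthogonal to every $z\in\mathbb R^{S^-}$ with $K_kz=0$. Thus $D(u-\Pi_kv)=0$. As $\Pi_kv\in T^+$, the vector $y=\Pi_kv-Du$ lies in the range of $J$.

The inner product of the right side with $v$ is nonnegative. Therefore $0\le(\Pi_kv)^T(u-\Pi_kv)=y^TJu-\|y\|^2$, which gives the bound. ∎

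We define the spectral parameter by

$$\lambda(s,k)=\frac{m-s}{m}\ \text{ in case (G)},\qquad\lambda(s,k)=\frac{m-s}{n-s-k}\ \text{ in case (O)}, \tag{2.7}$$

with $\lambda(s,k)=1$ if the denominator is not positive. The resulting spectral quasi-Newton method is abbreviated SQN.

**Algorithm 2.1 (SQN).**

**Step 0.** Form $K_0$ and $U_0$. Set $x_{-1}=0$ and $k=0$.

**Step 1.** Let $\lambda_k$ be the point of $[\lambda_{\min},1]$ nearest to $\lambda(\|x_{k-1}\|_0,k)$.

**Step 2.** Let $x_k$ be the $(k,\lambda_k)$-point of least norm, and put $a_k=\|\Pi_kx_k\|$. If $a_k=0$, stop.

**Step 3.** Evaluate $\nabla f(x_k)$. Apply the update (2.2) with $e=\Pi_kx_k/a_k$, using $E_ke=(Hx_k-K_kx_k)/a_k$.

**Step 4.** Increase $k$ by one and return to Step 1.

**Remark.**

(1) If the algorithm stops, then $x_k$ is optimal by Lemma 2.2(i). We then put $x_j=x_k$ for $j>k$.

(2) The point $x_k$ requires $k$ gradient evaluations. Step 2 is a convex problem whose Hessian is $\lambda_kI$ plus a stored matrix of rank at most $2k+1$. It needs no product with $A$, but it has no closed-form solution in general.

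(3) The number $\tau\alpha=e^TE_ke$ is the BB quotient of the unexplored part of the Hessian. By (4.1) below, (2.7) is the typical value of this quotient multiplied by $1-\gamma_k$.

## 3. Convergence analysis

We normalize the noise to unit variance, which amounts to rescaling $x$, $b$ and $\mu$. Fix $\theta\in(0,1/2)$ and $\Gamma\ge1$.

**Assumption 3.1.**

(i) $\theta n\le m\le(1-\theta)n$, and $A$ is drawn from (G) or (O).

(ii) $b=b_0+w$, where $\|b_0\|^2\le\Gamma n$ and $w\sim N(0,I_m)$ is independent of $(A,b_0)$.

(iii) $\mu\ge1/\Gamma$, and $\mu$ is a constant or a function of $(h,\|b\|)$.

The vector $b_0$ may depend on $A$ in any way. The usual choice $b_0=Ax_{\rm true}$ with $\|x_{\rm true}\|^2=O(n)$ satisfies (ii), apart from an exponentially unlikely event in case (G).

In case (O) we may write $A=(GG^T)^{-1/2}G$ with $G$ standard Gaussian. So in both cases, almost surely, any $m$ columns of $A$ are linearly independent and the columns are in general position. The latter implies that $x^*$ is unique and $s\le m$ [18]. Put $S=\operatorname{supp}x^*$, $p^*=-\nabla f(x^*)/\mu$ and $\beta=\min\{\lambda_{\min},\theta\}$.

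From now on $n$ is sufficiently large. The letters $c$ and $C$ denote positive constants that may depend on $\theta$, $\Gamma$ and, in statements about SQN or involving $\beta$, on $\lambda_{\min}$.

Let $\mathbb P_0$ be the law under which $A$ is as above and $b\sim N(0,2I_m)$ is independent of $A$. Under $\mathbb P_0$, the pairs $(H,h)$ and $(OHO^T,Oh)$ have the same law for every orthogonal matrix $O$. We call an event *negligible* if its $\mathbb P_0$-probability is at most $e^{-(\Gamma+2)n}$.

**Lemma 3.1.** *Under Assumption 3.1, every event $\mathcal E$ determined by $(A,b)$ and an independent random seed satisfies $\mathbb P(\mathcal E)\le e^{\Gamma n}\mathbb P_0(\mathcal E)$. In particular, a union of $O(n)$ negligible events has probability at most $e^{-n}$.*

*Proof.* Given $(A,b_0)$, the ratio of the two densities of $b$ is

$$2^{m/2}\exp\big(\tfrac14\|b\|^2-\tfrac12\|b-b_0\|^2\big)\le2^{m/2}e^{\|b_0\|^2/2}\le e^{\Gamma n}.\qquad∎$$

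It therefore suffices to work under $\mathbb P_0$. Suppose that the updates (2.2) use unit vectors $e_k\in U_k$ that are measurable with respect to

$$\mathcal F_k=\sigma(\text{seed},h,\|b\|,E_0e_0,\dots,E_{k-1}e_{k-1}).$$

The next lemma is a standard conditioning argument. Its Wishart case is used in [6].

**Lemma 3.2.** *Let $k<m-1$, and in case (O) let also $k<n-m$. Under $\mathbb P_0$ and given $\mathcal F_k$, the vector $\xi$ in (2.3) is uniform on the unit sphere of $U_k\cap e_k^\perp$. Moreover, $\alpha=X/(X+X')$ for independent variables $X\sim\chi^2_{m-1-k}$ and $X'$, where*

- *in case (G), $X'\sim\chi^2_{n-1-k}$, $\tau=(X+X')/m$ and $\dim U_k=n-k$;*
- *in case (O), $X'\sim\chi^2_{n-m-k}$, $\tau=1$ and $\dim U_k=n-1-2k$.*

*Proof.* In case (G), we claim that, given $\mathcal F_k$, the restriction of $mE_k$ to $U_k$ has the law of $G^TG$, where $G$ is standard Gaussian with $m-1-k$ rows. For $k=0$, rotate $\mathbb R^m$ so that $b$ lies on the first axis. Then $h$ reveals only the first row of $A$, and $K_0$ is the contribution of that row to $H$.

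For the induction step, rotate the rows of $G$ so that $Ge_k$ lies on the first axis. The first row becomes $\sqrt X\,e_k+g$, with $g$ standard Gaussian in $U_k\cap e_k^\perp$, and it equals $\sqrt{m\tau}\,r$. The other rows are independent standard Gaussian vectors in $U_{k+1}$. This proves the claim and the formulas, with $X'=\|g\|^2$.

In case (O), we claim that $E_k$ is conditionally a uniformly random projection of rank $m-1-k$ in $U_k$. For $k=0$ this follows from invariance under the rotations fixing $h$. Given the claim, $\alpha=\|E_ke_k\|^2$ has the stated beta law, and $\xi$ is uniform by invariance under the rotations fixing $e_k$. After $E_ke_k$ is revealed, the law remains invariant under all rotations of $U_{k+1}$. This is the claim for $k+1$. ∎

We shall use the following elementary fact twice. If $V\subseteq\mathbb R^j$ is a random subspace of dimension at most two whose law is rotation invariant, then for fixed $\sigma\ne0$

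$$\mathbb P\{\operatorname{dist}(\sigma,V)\le t\|\sigma\|\}\le t^{\,j-2}. \tag{3.1}$$

Indeed, for a uniformly random plane, $\operatorname{dist}(\sigma,V)^2/\|\sigma\|^2$ has the $\mathrm{Beta}((j-2)/2,1)$ law.

**Lemma 3.3.** *For every $\vartheta>0$ there is $t>0$ such that the following hold outside a negligible event.*

*(a) $\|A\|\le C$ and $\|b\|^2\le Cn$.*

*(b) $\|Av\|\ge c\|v\|$ whenever $\|v\|_0\le m-\beta n/2$.*

*(c) If $s\le m-\beta n$, then at most $\vartheta n$ indices $i\in S$ have $|x_i^*|\le t$, and at most $\vartheta n$ indices $i\notin S$ have $|p_i^*|\ge1-t$.*

*The constants in (a) and (b) do not depend on $\vartheta$.*

*Proof.* Part (a) is the usual Gaussian tail bound.

For a standard Gaussian $m\times q$ matrix with $m-q\ge4$, and for $R\ge1$, the smallest singular value is below $(m-q+1)/(eR\sqrt m)$ with probability at most $R^{-(m-q+1)}$ [12, Proposition 10.4]. Take $q=\lfloor m-\beta n/2\rfloor$ and a large constant $R$, and sum over at most $2^n$ sets of columns. This proves (b) in case (G). In case (O), use in addition $\|Av\|\ge\|Gv\|/\|G\|$ and $\|G\|\le C\sqrt n$.

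For (c), put $j=\lceil\vartheta n\rceil$. Fix disjoint sets $I,I'$ with $|I|\le m-\beta n$ and $|I'|=j$, and fix signs $\sigma$ on $I\cup I'$. Let

$$y_1=H_{I'I}H_{II}^{-1}\sigma_I,\qquad y_2=h_{I'}-H_{I'I}H_{II}^{-1}h_I .$$

The law of $V=\operatorname{span}\{y_1,y_2\}$ is invariant under the rotations of $\mathbb R^{I'}$. There are at most $5^n$ choices of $(I,I',\sigma)$. By (3.1), there is $t_1>0$ such that, outside a negligible event,

$$\operatorname{dist}(\sigma_{I'},V)>t_1\sqrt j\quad\text{for all these choices.} \tag{3.2}$$

Suppose that $|p_i^*|\ge1-t$ on a set $I'$ of $j$ indices outside $S$. Take $I=S$ and $\sigma=\operatorname{sign}p^*$. Eliminating $x^*$ from $h-Hx^*=\mu p^*$ gives $p^*_{I'}=y_1+y_2/\mu$. This contradicts (3.2) if $t\le t_1$.

Suppose instead that $|x_i^*|\le t$ on a set $I'\subseteq S$ of $j$ indices. Take $I=S\setminus I'$ and $\sigma=\operatorname{sign}x^*$, and let $x'$ be the restriction of $x^*$ to $I$. Then $h-Hx'=\mu p^*+z$ with $\|z\|\le Ct\sqrt j$. The same elimination gives

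$$\mu y_1+y_2-\mu\sigma_{I'}=z_{I'}-H_{I'I}H_{II}^{-1}z_I .$$

By (a), (b) and $\mu\ge1/\Gamma$, this contradicts (3.2) for small $t$. ∎

**Theorem 3.1.** *Suppose that $\mu\ge1/\Gamma$, $s\le m-\beta n$, and that the conclusions of Lemma 3.3 hold with $\vartheta=\beta/4$. Along the run of SQN, every $(k,\lambda)$-point $x$ and its multiplier $p$ satisfy*

$$\|x-x^*\|+\|p-p^*\|\le C\sqrt n\,e^{-ck}. \tag{3.3}$$

*Moreover,*

$$a_0^2\le Cn,\qquad\Delta(x_k)\le Ca_k^2,\qquad a_{k+1}\le Ca_k . \tag{3.4}$$

*Proof.* The set $\hat S=\{i:|p_i^*|\ge1-t\}$ contains $S$ and has at most $s+\beta n/4$ elements. For any $y\in\mathbb R^n$ and $v=y-x^*$,

$$\Delta(y)=\tfrac12\|Av\|^2+\mu\sum_i\big(|y_i|-p_i^*y_i\big)\ge\tfrac12\|Av\|^2+\mu t\|v_{\hat S^c}\|_1 . \tag{3.5}$$

Write $v=v'+v''$, where $v'$ consists of the entries in $\hat S$ and the $\lfloor\beta n/4\rfloor$ other entries of largest modulus. Then $\|v''\|\le C\|v_{\hat S^c}\|_1/\sqrt n$, and Lemma 3.3(b) applies to $v'$. Hence $\|v\|\le C(\sqrt{\Delta(y)}+\Delta(y)/\sqrt n)$. In particular,

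$$\|y-x^*\|^2\le C\Delta(y)\quad\text{whenever }\Delta(y)=O(n). \tag{3.6}$$

We have $\delta_k\le\Delta(0)\le\|b\|^2/2\le Cn$. Since $x_k\in U_{k+1}^\perp$, Lemma 2.2(iii) and (3.6) give $\delta_{k+1}\le(1-c)\delta_k$. Now (3.3) follows from Lemma 2.2(i)–(ii), from (3.6), and from

$$\mu(p-p^*)=\nabla f(x)+\mu p-H(x-x^*).$$

Next, Lemma 2.2(i) and (3.6) give $\Delta(x_k)\le La_k\|x_k-x^*\|\le Ca_k\sqrt{\Delta(x_k)}$. Finally, Lemma 2.2(ii) gives $a_0^2\le C\delta_0$ and $a_{k+1}^2\le C\delta_{k+1}\le C\Delta(x_k)$. This proves (3.4). ∎

## 4. The optimal convergence rate

Lemma 3.2 suggests the following nominal values. Let $n_k=n-(1+\iota)k$ and $\rho_k=(s-k)/n_k$, and put

$$\bar\alpha_k=\frac{m-k}{m+n-2k},\quad\bar\tau_k=\frac{m+n-2k}{m}\quad\text{in case (G)},$$

$$\bar\alpha_k=\frac{m-k}{n-2k},\quad\bar\tau_k=1\quad\text{in case (O)}.$$

In both cases, direct substitution gives

$$\gamma_k=\frac{(1-\bar\alpha_k)\,\rho_k}{\bar\alpha_k\,(1-\iota\rho_k)},\qquad\lambda(s,k)=\bar\tau_k\bar\alpha_k(1-\gamma_k). \tag{4.1}$$

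For $k\le k^*-\theta n$, we have $\bar\alpha_k,\rho_k\in[c,1-c]$, $\bar\tau_k\in[c,C]$, $n_k\ge\theta n$ and $\theta^2\le\gamma_k\le1$.

### 4.1. A lower bound for all first-order methods

A *first-order method* is given $h$, $\|b\|$, $\mu$ and an independent random seed. It evaluates $f$ and $\nabla f$ at points that are arbitrary measurable functions of its earlier information. After $k$ evaluations it outputs a point $\hat x_k$, again an arbitrary measurable function of its information. We impose no span condition and no limit on memory or computation.

One evaluation is equivalent to one product with $H$. For example, $k$ iterations of NBB started at zero use $k$ evaluations, because the product $Hd_k$ determines the whole line search along $d_k$.

**Theorem 4.1.** *Let Assumption 3.1 hold. There are $C$ and $n_0$, depending only on $\theta$ and $\Gamma$, such that for $n\ge n_0$ every first-order method satisfies, with probability at least $1-e^{-n}$,*

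$$\Delta(\hat x_k)\ge nB_k\,e^{-C\sqrt{k+1}}\qquad\text{for all }0\le k\le k^*-\theta n .$$

*Proof.* By Lemma 3.1, it suffices to show that failure at a fixed $k$ is negligible. Let $x_0,\dots,x_{k-1}$ be the query points, and treat $x_k=\hat x_k$ as one more query. Apply (2.2) with a unit vector $e_j\in U_j$ such that $\Pi_jx_j$ is a multiple of $e_j$. Since $Hx_j=K_jx_j+E_j\Pi_jx_j$, each $x_j$ is $\mathcal F_j$-measurable. So Lemma 3.2 applies.

Fix a sign vector $\sigma\in\{0,\pm1\}^n$. Until the last step of the proof, $S$ and $s$ denote its support and support size, and $k^*$, $\gamma_j$, $\rho_j$ are formed from this $s$. We assume $s\le m$ and $k\le k^*-\theta n$. Put

$$Z_j=\{z\in\mathbb R^S:K_jz=0\}.$$

Then $\dim Z_j\ge s-j-1$. Also, $\Pi_j$ is injective on $Z_j$, because $K_jz=\Pi_jz=0$ implies $Az=0$. We construct $\mathcal F_j$-measurable vectors $z_j\in Z_j$ with $\sigma^Tz_j=1$, and estimate $\ell_j=\|\Pi_jz_j\|$.

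*The initial vector.* Let $z_0$ be the suitable multiple of the component of $\sigma_S$ orthogonal to $h_S$. Then $\ell_0\le1/\operatorname{dist}(\sigma_S,\operatorname{span}h_S)$. Let $M$ be a large constant. By (3.1) and $s\ge\theta n$,

$$\mathbb P_0\{\ell_0>C_M/\sqrt n\}\le e^{-Mn}. \tag{4.2}$$

*One update.* Write $e=e_j$ and $q=\Pi_jz_j/\ell_j$. Choose an $\mathcal F_j$-measurable subspace $T\subseteq\Pi_j(Z_j\cap\sigma^\perp)$ of dimension $s-j-4$ that is orthogonal to $e$ and $q$. Let $\xi'$ be the projection of $\xi$ onto $T$, and put

$$\omega=\|\xi'\|^2,\qquad a=q^Te,\qquad\zeta=q^T\xi,\qquad\nu=\frac{q^Tr}{\omega\sqrt{1-\alpha}} .$$

Take $z'\in Z_j\cap\sigma^\perp$ with $\Pi_jz'=\xi'$, and set $z_{j+1}=z_j-\ell_j\nu z'$. Since $r\in U_j$ and $r^T\xi'=\omega\sqrt{1-\alpha}$, we have $r^Tz_{j+1}=0$. Thus $z_{j+1}\in Z_{j+1}$ and $\sigma^Tz_{j+1}=1$.

Define

$$g=\sqrt{\omega(1-\iota\omega)},\qquad Y=\frac{\alpha(1-\iota\omega)}{(1-\alpha)\omega}.$$

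Then $\nu g=a\sqrt Y+\zeta(1-\iota\omega)/g$. By (2.3),

$$\begin{aligned}\frac{\ell_{j+1}^2}{\ell_j^2}&=1+\nu^2\omega-a^2-\iota(\zeta-\nu\omega)^2\\&\le1-a^2+\Big(\nu g+\frac{\iota\zeta\omega}g\Big)^2=1-a^2+\Big(a\sqrt Y+\frac\zeta g\Big)^2 .\end{aligned}$$

Whatever the query, the triangle inequality now gives

$$\ell_{j+1}/\ell_j\le\max\{1,\sqrt Y\}+|\zeta|/g .$$

Let $\bar g=\sqrt{\rho_j(1-\iota\rho_j)}$. As $\gamma_j\le1$, it follows that

$$\log\frac{\ell_{j+1}}{\ell_j}\le-\tfrac12\log\gamma_j+W_j,\qquad W_j=\tfrac12|\log(Y\gamma_j)|+\Big|\log\frac g{\bar g}\Big|+\frac{|\zeta|}{\bar g}. \tag{4.3}$$

*Summing the errors.* Given $\mathcal F_j$, the variables $\alpha$ and $\omega$ have beta laws whose parameters are of order $n$. Their means are $\bar\alpha_j+O(1/n)$ and $\rho_j+O(1/n)$. For $X\sim\chi_d^2$, Chernoff's bound gives

$$\mathbb P\{|\log(X/d)|>y\}\le2e^{-cd\min\{y,y^2\}}.$$

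Also $\mathbb P_0\{|\zeta|>y\mid\mathcal F_j\}\le2e^{-cny^2}$. Using (4.1), we obtain a constant $c_1>0$ with

$$\mathbb P_0\{W_j>y\mid\mathcal F_j\}\le Ce^{-c_1n\min\{y,y^2\}}\qquad(y\ge0).$$

Integrating this tail shows that $\mathbb E_0[e^{tW_j}\mid\mathcal F_j]\le e^{Ct^2/n}$ for $c_1\sqrt n/2\le t\le c_1n/2$. Take $t=c_1n/(2\sqrt{k+1})$. Markov's inequality then gives

$$\mathbb P_0\Big\{\sum_{j\le k}W_j>C_M\sqrt{k+1}\Big\}\le e^{-Mn}. \tag{4.4}$$

With $M=\Gamma+5$, we can sum (4.2) and (4.4) over all $3^n$ sign vectors. By (4.3), outside a negligible event we have $\|H\|\le C$ and, for every admissible $\sigma$,

$$\ell_{k+1}^2\le e^{C\sqrt{k+1}}/(nB_{k+1}). \tag{4.5}$$

*The true sign vector.* Now take $\sigma=\operatorname{sign}x^*$ and $z=z_{k+1}$. Both $h$ and $Hx_k=K_{k+1}x_k$ lie in the range of $K_{k+1}$, so both are orthogonal to $z$. Hence

$$\mu=\mu z^Tp^*=z^T(h-Hx^*)=z^TH(x_k-x^*)\le\|Az\|\,\|A(x_k-x^*)\| .$$

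Here $\|Az\|^2=z^TE_{k+1}z\le C\ell_{k+1}^2$. The identity in (3.5) gives $\|A(x_k-x^*)\|^2\le2\Delta(x_k)$. Thus $\Delta(x_k)\ge c\mu^2/\ell_{k+1}^2$. The theorem follows from (4.5), $\mu\ge1/\Gamma$ and $B_{k+1}\ge\theta^2B_k$. ∎

### 4.2. A matching upper bound

**Theorem 4.2.** *Let Assumption 3.1 hold, and fix $\varepsilon,\lambda_{\min}\in(0,1)$. There are $C_\varepsilon$ and $n_0$, depending only on $\theta,\Gamma,\lambda_{\min},\varepsilon$, such that for $n\ge n_0$ the following holds with probability at least $1-e^{-n}$. If $s\le m-\lambda_{\min}n$, then the iterates of SQN satisfy*

$$\Delta(x_k)\le C_\varepsilon\,nB_k\,e^{\varepsilon k}\qquad\text{for all }0\le k\le k^*-\theta n, \tag{4.6}$$

*and $x_k=x^*$ for some $k\le k^*+\varepsilon n$. If $\lambda_{\min}\le\varepsilon\theta/4$, then (4.6) holds without the condition on $s$.*

*Proof.* We choose a small $\eta>0$ depending on $\varepsilon$, and then a small $\vartheta\le\eta^2$ depending on $\eta$. The constants in $O(\cdot)$ depend on neither.

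*Regular steps.* Consider a step $k\le m-\theta n$ at which the algorithm does not stop. In case (O), require also $k\le n-m-\theta n$. Call a pair of index sets *admissible* if

$$S^-\subseteq\operatorname{supp}x_k\subseteq S^+,\qquad|S^+\setminus S^-|\le6\vartheta n .$$

The family of admissible pairs and their projections $D,J$ from (2.6) are $\mathcal F_k$-measurable. Call the step *regular* if $|\alpha-\bar\alpha_k|+|\tau-\bar\tau_k|\le\eta$ and if every admissible pair satisfies

$$\Big|\|D\xi\|^2-\frac{\operatorname{rank}D}{n_k}\Big|\le\eta^2,\qquad\|J\xi\|^2\le\frac{\operatorname{rank}J}{n_k}+\eta^2,\qquad|e^TD\xi|\le\eta . \tag{4.7}$$

By Lemma 3.2 and concentration on the sphere, each of these conditions fails with conditional probability at most $Ce^{-c\eta^4n}$. An admissible pair is determined by $S^+\setminus S^-$, so there are at most $e^{C\vartheta\log(1/\vartheta)n}$ pairs. For small $\vartheta$, a step is therefore irregular with conditional probability at most $e^{-c_\eta n}$.

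The probability of $q$ or more irregular steps is then at most $n^qe^{-c_\eta qn}$, which is negligible for a large constant $q$. By Lemma 3.1, we may assume that there are fewer than $q$ irregular steps and that Lemma 3.3 holds both for $\vartheta$ and for $\beta/4$. Suppose first that $s\le m-\lambda_{\min}n$, so that Theorem 3.1 applies.

*Signs and dimensions.* Let $t$ correspond to $\vartheta$ in Lemma 3.3, and let $x$ be a $(k,\lambda)$-point with multiplier $p$. If $\operatorname{sign}x_i\ne\operatorname{sign}x_i^*$, then $i$ is one of the at most $2\vartheta n$ exceptional indices of that lemma, or $|x_i-x_i^*|>t$, or $|p_i-p_i^*|>t$. Thus (3.3) provides a constant $k_0$ and a number $k_1\le C_t\log n$ with the following properties.

- For $k\ge k_0$, the signs of $x$ and $x^*$ differ in at most $3\vartheta n$ places.
- For $k\ge k_1$, $x$ is supported in $\hat S=\{i:|p_i^*|\ge1-t\}$, and $|\hat S|\le s+\vartheta n$.

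Fix a regular step $k$ with $k_0<k\le k^*-\theta n$. Put $\lambda=\lambda_k$ and let $x'$ be a $(k+1,\lambda)$-point. The pair $(S^-,S^+)$ that Lemma 2.3 associates with $x_k$ and $x'$ is admissible. Moreover, $s-6\vartheta n\le|S^-|\le m$ and $|S^+\cup\hat S|\le s+7\vartheta n$.

As in the proof of Theorem 4.1, $\dim T^-\ge|S^-|-k-1$. The iterates $x_j$ with $k_1\le j<k$ are linearly independent, because each $a_j>0$. They lie in $\mathbb R^{\hat S}\cap\ker\Pi_k$. Hence $\dim T^+\le|S^+\cup\hat S|-(k-k_1)$. Since $T^-\subseteq T^+$, both dimensions equal $s-k+O(\vartheta n)$. So (4.7) gives

$$\|D\xi\|^2=\rho_k+O(\eta),\qquad\|J\xi\|=O(\eta),\qquad e^TD\xi=O(\eta). \tag{4.8}$$

Also $\lambda(s,k)\in[\lambda_{\min},1]$, and the support sizes of $x_{k-1}$ and $x_k$ are $s+O(\vartheta n)$. Hence $\lambda_k$ and $\lambda_{k+1}$ both equal $\lambda(s,k)+O(\eta)$.

*The contraction at a regular step.* In Lemma 2.3 write $u=u_1e+u_2\xi$. Put $v=\Pi_k(x'-x_k)$, $\rho=\rho_k$, and

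$$X_1=e^Tx'=a_k+e^Tv,\qquad X_2=\xi^Tx'=\xi^Tv .$$

With $R=\tau\,r^Tx'$, the definition of $u$ reads

$$\lambda(X_1-u_1)=\sqrt\alpha\,R,\qquad\lambda(\iota X_2-u_2)=\sqrt{1-\alpha}\,R,\qquad R=\tau\big(\sqrt\alpha\,X_1+\sqrt{1-\alpha}\,X_2\big). \tag{4.9}$$

Let $\approx$ denote equality up to $O(\eta\|u\|)$. Lemma 2.3 and (4.8) give $X_2\approx\rho u_2$. The second equation of (4.9) then gives

$$R\approx-\frac{\lambda(1-\iota\rho)}{\sqrt{1-\alpha}}\,u_2 .$$

Solving the third equation for $X_1$ and using both identities in (4.1), we find

$$X_1\approx\frac{\sqrt\alpha\,R}{\lambda}\Big(\frac\lambda{\tau\alpha}+\frac{(1-\alpha)\rho}{\alpha(1-\iota\rho)}\Big)\approx\frac{\sqrt\alpha\,R}\lambda .$$

The first equation now shows that $u_1\approx0$. This cancellation is the reason for the choice (2.7).

Applying Lemma 2.3 and (4.8) again, we obtain $v\approx u_2D\xi$, and hence

$$a_k\approx X_1\approx-\sqrt{\frac\alpha{1-\alpha}}\,(1-\iota\rho)\,u_2 .$$

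In particular, $\|u\|=O(a_k)$ for small $\eta$. Further, $\Pi_{k+1}x'=\Pi_{k+1}v$ and

$$\|\Pi_{k+1}D\xi\|^2=\|D\xi\|^2-(e^TD\xi)^2-\iota\|D\xi\|^4=\rho(1-\iota\rho)+O(\eta).$$

By (4.1), these relations give $\|\Pi_{k+1}x'\|=(\sqrt{\gamma_k}+O(\eta))\,a_k$. By Lemma 2.2(iv), replacing $\lambda_k$ by $\lambda_{k+1}$ costs a factor $1+O(\eta)$. For small $\eta$ we conclude that

$$a_{k+1}^2\le e^\varepsilon\gamma_k\,a_k^2 .$$

At most $k_0+q$ steps are not covered by this estimate. For those, (3.4) and $\gamma_k\ge\theta^2$ give $a_{k+1}^2\le C\gamma_ka_k^2$. Multiplying over the steps and using the other two bounds in (3.4) proves (4.6).

*Termination.* Until the algorithm stops, the iterates with index at least $k_1$ are linearly independent vectors in $\mathbb R^{\hat S}$. So it stops by step $|\hat S|+k_1\le s+\varepsilon n$. This settles the claim when $k^*=s$.

In case (O) with $n-m<s$, Lemma 3.2 shows that each of the first $n-m$ steps almost surely removes one dimension from $U_k\cap\ker H$. If the algorithm reaches $k=n-m$, then $E_k=\Pi_k$, and (2.7) gives $\lambda_k=1$. Thus $\Phi=\phi$ and $x_k=x^*$.

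*Large supports.* Finally, let $s>m-\lambda_{\min}n$ and $\lambda_{\min}\le\varepsilon\theta/4$. For $j\le k^*-\theta n$ we then have $\gamma_j\ge(1-\lambda_{\min}/\theta)^2\ge e^{-\varepsilon}$. So (4.6) follows from the bound $\Delta(x_k)\le C\delta_0\le Cn$ of Lemma 2.2(ii). ∎

The two theorems determine the number of evaluations for every sufficiently small tolerance, including zero. Let $N(\epsilon)=\min\{k:B_k\le\epsilon\}$.

**Corollary 4.1.** *Let Assumption 3.1 hold, and fix $\lambda_{\min}\le\theta$ and $\eta\in(0,1)$. There is $\epsilon_0>0$ such that, for all large $n$ and any given first-order method, the following holds with probability at least $1-2e^{-n}$. If $\theta n\le s\le m-\theta n$, then for every $\epsilon\in[0,\epsilon_0]$ the given method needs more than $(1-\eta)N(\epsilon)$ evaluations to reach $\Delta\le n\epsilon$, while SQN needs at most $(1+\eta)N(\epsilon)$.*

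*Proof.* Apply both theorems with $\theta'=\eta\theta/8$ in place of $\theta$, and with a small $\varepsilon\le\theta'$. Write $N=N(\epsilon)$. We have $k^*\ge\theta n$, $N\le k^*+1$ and $\gamma_j\le1-\theta$. Since $\gamma_j\ge\theta^2/4$ for $j\le\theta n/2$, the number $N$ exceeds any given constant when $\epsilon_0$ is small and $n$ is large.

If $k\le(1-\eta)N$, then $k\le k^*-\theta'n$ and $B_k\ge(1-\theta)^{1-\eta N}B_{N-1}$. As $B_{N-1}>\epsilon$, Theorem 4.1 gives $\Delta(\hat x_k)>n\epsilon$.

Now let $k=\lceil(1+\eta/2)N\rceil$. If $k\le k^*-\theta'n$, then $B_k\le(1-\theta)^{\eta N/2}\epsilon$, and (4.6) gives $\Delta(x_k)\le n\epsilon$. Otherwise $k>7\theta n/8$, and SQN reaches $x^*$ within $k^*+\varepsilon n\le k+2\theta'n\le(1+\eta)N$ evaluations. ∎

The condition on $s$ describes the usual proportional regime. For example, in case (G) with fixed $\mu$ and the standard signal models, $s/n$ is known to concentrate around a value strictly between $0$ and $m/n$ [15].

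## 5. Conclusions

For noisy $\ell_2$–$\ell_1$ problems from the two standard random ensembles, in the proportional regime, the best convergence of a first-order method is described to leading order by the curve $B_k$ in (1.2). This curve depends on the data only through $m$, $n$ and the support size of the minimizer. It bounds NBB, FISTA, message passing and every other method that accesses $A$ through gradients. It is attained by keeping all secant equations in the subproblem (2.1) and using the spectral parameter (2.7) on the unexplored subspace.

We have not optimized the constants or the cost of the subproblem, and we make no claim about running times. The corresponding curves for $s=o(n)$ and for group-separable regularizers are not determined here.
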